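\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\tn}[1]{|\hspace{-1pt}|\hspace{-1pt}|#1|\hspace{-1pt}|\hspace{-1pt}|}

\title[One Linear Solve per Time Step for Penalised HJB Equations]{One Linear Solve per Time Step Suffices in the Penalty Method for Uniformly Parabolic HJB Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The penalty method of Witte and Reisinger approximates an implicit time step for a Hamilton-Jacobi-Bellman (HJB) equation with finitely many controls to order $1/\rho$, and its Newton-type iteration stops after finitely many linear solves. Their error constant and their bound on the number of solves both depend on the grid. We prove that, for monotone, uniformly elliptic difference operators with time-independent coefficients, one solve per time step is enough when the active set is computed from the previous time level. The time step $k$ need not be related to the mesh width $h$, and the ellipticity ratio may be arbitrarily large. On an interval, for small $k$, the result differs from the fully implicit solution by at most $C(1/\rho+k)$ for smooth compatible data, and by at most $C(1/\rho+k^{1/4})$ for payoffs whose derivative has bounded variation, with $C$ independent of $h$, $k$ and $\rho$. In any dimension, for periodic Lipschitz coefficients and data, omitting all further solves costs at most $Ck^{\gamma}$ for some $\gamma>0$. For fixed $\rho$, only one control has to be non-degenerate. This yields an example in which the penalty method attains any given accuracy with a number of solves independent of $h$, whereas policy iteration needs at least a constant times $1/h$.
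\bigskip

\noindent\textit{Key Words:} HJB Equation, Penalty Method, Policy Iteration, Linearly Implicit Scheme, Krylov-Safonov Estimate\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65M12, 65M15, 93E20
\end{abstract}

\maketitle

\section*{Introduction}

Implicit finite difference schemes for Hamilton-Jacobi-Bellman (HJB) equations are stable for every time step $k$ and mesh width $h$, but they require the solution of a nonlinear system at each time level. Building on work of Forsyth and Vetzal on American options \cite{FV}, Witte and Reisinger \cite{WR11} proposed to penalise this system. Their main result has two parts: the penalised solution lies within $C/\rho$ of the exact one, where $\rho$ is the penalty parameter \cite[Theorem 2.6]{WR11}, and a Newton-type iteration computes it in finitely many linear solves \cite[Theorem 3.5]{WR11}. The constant $C$ depends on the grid. For $N$ nodes and $m$ controls, the termination proof allows about $2^{N(m-1)}$ solves per time level, although no more than four were needed in their experiments.\bigskip

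The method has since been extended to compact control sets \cite{WR12}, and power penalties give higher orders in $1/\rho$ on a fixed grid \cite{ZY}. These error estimates concern the exact solution of the penalised system. More is known about the closely related method of policy iteration (cf.\,\cite{FL,BMZ}). It can take exponentially many steps \cite{Fe,ZhYe}, and the polynomial bound of \cite{Sch} grows with $N$ and with $k/h^2$. For the differential equation, convergence as the number of iterations tends to infinity is proved in \cite{KSS,GGKTZ} for controlled drift and in \cite{Mi} for a class of controlled diffusions.

Stopping Newton's method after one step at each time level gives the linearly implicit Euler method, which is well understood for smooth nonlinearities \cite{LO}. For an HJB equation, the resulting time stepping map is in general discontinuous and not monotone, so the convergence theory of \cite{BS} does not apply. Piecewise constant policy time stepping \cite{RF} also avoids nonlinear systems and is monotone, but it is a different discretisation and uses $m$ solves per level. We know of no earlier convergence result for a fixed number of penalty or policy iterations per level that allows controlled diffusion, an arbitrary ellipticity ratio and arbitrary $k/h^2$.\bigskip

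In this paper, we prove such a result with one iteration. The difference operators are assumed to be monotone, uniformly elliptic and independent of time. Let $U$ be the fully implicit solution, $U_\rho$ the penalised solution, and $u$ the result of one linear solve per level, with the active set computed from the previous level. On an interval, for smooth compatible data and $k$ below a threshold independent of $h$ and $\rho$, Theorem \ref{Thm1D} gives
\begin{equation*}
0\leq U-u\leq C\Big(\frac1\rho+k\Big)
\end{equation*}
at all nodes and times, with $C$ independent of $h$, $k$, $\rho$ and $m$. The price of omitting all further solves is therefore no larger in order than the truncation error of the implicit Euler method. For payoffs with kinks, we obtain $k^{1/4}$ in place of $k$. In any dimension, for periodic Lipschitz coefficients and data, Theorem \ref{ThmdD} gives $0\leq U_\rho-u\leq Ck^\gamma$ with some $\gamma>0$. Both theorems include one step of policy iteration per level as the case $\rho=\infty$.

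Unlike the results of \cite{WR11}, ours do not concern arbitrary M-matrices. Some non-degeneracy is necessary for bounds that are uniform in $\rho$, as Proposition \ref{PropSep} shows.

\subsection*{Structure of this Paper} The proofs rest on one observation. The residual left by the single solve is non-negative, and it reappears, divided by $k$, as a source in a linear equation for the discrete time derivative of $u$. It can therefore be large only on a small set.\medskip

\paragraph{\it Section \ref{SecProblem}} We introduce the difference operators and the two nonlinear schemes.\medskip

\paragraph{\it Section \ref{SecMethod}} We state the algorithm, derive the equation for the time derivative, and formulate estimates of Krylov-Safonov type that hold for every ratio $k/h^2$. These are proved in Appendix \ref{AppOcc}.\medskip

\paragraph{\it Section \ref{Sec1D}} We combine these estimates with an energy argument to obtain first order in one dimension.\medskip

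\paragraph{\it Section \ref{SecdD}} We prove the algebraic rate in arbitrary dimension.\medskip

\paragraph{\it Section \ref{SecEx}} We apply the results to models from finance and compare the method with policy iteration on a degenerate equation.

\section{Problem Formulation}\label{SecProblem}

We consider discretisations of
\begin{equation}\label{HJB}
V_t=\max_{s\in\mathbb{S}}\{\mathcal{L}_sV+f_s\},\quad 0<t\leq T,\qquad V(0,\cdot)=P,
\end{equation}
where $\mathbb{S}$ is a set of $m$ controls and the $\mathcal{L}_s$ are linear second order operators in $d$ space variables. Let $k=T/M\leq 1$ and $h\leq 1/2$, with $M$ and $1/h$ integers. We write $\partial v^n:=(v^n-v^{n-1})/k$ and $v^\pm:=\max\{\pm v,0\}$. Maxima and inequalities are understood node by node. We fix $\Lambda\geq1$ and a finite stencil $\Xi\subset\Z^d\setminus\{0\}$ containing the unit vectors $\pm e_1,\dots,\pm e_d$.

\begin{definition}\label{DefAdm}
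An operator
\begin{equation*}
Lv(x)=\frac1{h^2}\sum_{\ell\in\Xi}q(x,\ell)\big(v(x+h\ell)-v(x)\big)-c(x)v(x)
\end{equation*}
is called admissible if $0\leq q\leq\Lambda$, $|\sum_\ell q(x,\ell)\ell|\leq\Lambda h$ and $0\leq c\leq\Lambda$. For $\lambda>0$, it is called $\lambda$-elliptic if it is admissible and $q(x,\pm e_i)\geq\lambda$ for all $x$ and $i$. We write $L_\circ:=L+c$.
\end{definition}

Both properties are preserved when, at each node, we take a convex combination of the rows of several operators. We work in one of two settings.
\begin{itemize}
\item In the \emph{Dirichlet setting}, $d=1$, $\Xi=\{\pm1\}$ and the grid is $\{0,h,\dots,1\}$. Equations are imposed at the interior nodes, and solutions keep the values $P(0)$ and $P(1)$ at the end points.
\item In the \emph{periodic setting}, the grid is $h\Z^d$, and all functions have period one in each variable.
\end{itemize}
For admissible $L$, the matrix $I-kL$ acting on the unknown values is a strictly diagonally dominant M-matrix. Its inverse is non-negative and has maximum norm at most one.

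For $s\in\mathbb{S}$, let $L_s$ be admissible and let $|f_s|\leq\Lambda$. Neither depends on time. We set $H_s(v):=L_sv+f_s$ and $F(v):=\max_sH_s(v)$.

\begin{prob}\label{ProbImpl}
Find $(U^n)_{n=0}^M$ with $U^0=P$ and $\partial U^n=F(U^n)$.
\end{prob}

With $A_s:=I-kL_s$, each time step has the form $\min_s\{A_sx-b_s\}=0$ studied in \cite{WR11}. Penalising every step as in that paper gives the following problem.

\begin{prob}\label{ProbPen}
Let $s_0\in\mathbb{S}$ and $\rho>0$. Find $(U_\rho^n)_{n=0}^M$ with $U_\rho^0=P$ and
\begin{equation}\label{EqPen}
(A_{s_0}U_\rho^n-b_{s_0})-\rho\sum_{s\neq s_0}(b_s-A_sU^n_\rho)^+=0,\qquad b_s:=U_\rho^{n-1}+kf_s\,.
\end{equation}
\end{prob}

Both problems have unique solutions \cite[Theorems 1.5 and 2.2]{WR11}. For $J\subset\mathbb{S}\setminus\{s_0\}$, we define $L_J$, $f_J$ and $F_\rho$ by
\begin{equation}\label{DefHJ}
H_J(v)=L_Jv+f_J:=\frac{H_{s_0}(v)+\rho\sum_{s\in J}H_s(v)}{1+\rho|J|}\,,\qquad F_\rho(v):=\max_JH_J(v).
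\end{equation}
We also allow $\rho=\infty$. In that case, $J$ ranges over the single controls, $F_\infty:=F$ and $U_\infty:=U$.

\begin{la}\label{LemBasic}
The following statements hold.
\begin{itemize}
\item[(i)] Equation \eqref{EqPen} is equivalent to $\partial U^n_\rho=F_\rho(U^n_\rho)$, and
\begin{equation}\label{PenDefect}
0\leq F(v)-F_\rho(v)\leq\rho^{-1}\big(F(v)-H_{s_0}(v)\big).
\end{equation}
\item[(ii)] For any $v$ and $v'$, we have $F_\rho(v)-F_\rho(v')=\bar L(v-v')$, where each row of $\bar L$ is a convex combination of the corresponding rows of the $L_J$.
\item[(iii)] Let $\delta,\delta_0\geq0$. If $\partial v^n-F_\rho(v^n)\leq\partial v'^n-F_\rho(v'^n)+\delta$ for $1\leq n\leq M$, $v^0\leq v'^0+\delta_0$, and any boundary values agree, then $v\leq v'+\delta_0+T\delta$.
\end{itemize}
\end{la}
\begin{proof}
The left hand side of \eqref{EqPen} equals $k\min_J(1+\rho|J|)(\partial U^n_\rho-H_J(U^n_\rho))$, which gives the equivalence. Each $H_J$ is an average of the $H_s$, so $F_\rho\leq F$. For the upper bound in \eqref{PenDefect}, take a maximising $s$ and $J=\{s\}\setminus\{s_0\}$. If $J$ and $J'$ are maximisers for $v$ and $v'$, then $F_\rho(v)-F_\rho(v')$ lies between $L_{J'}(v-v')$ and $L_J(v-v')$, which proves (ii). In (iii), we therefore have $(I-k\bar L^n)(v^n-v'^n)\leq v^{n-1}-v'^{n-1}+k\delta$, and the claim follows by induction.
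\end{proof}

The next assumption is in force throughout.

\begin{ass}\label{AssEll}
All operators $L_J$ are $\lambda$-elliptic.
\end{ass}

\begin{remark}\label{RemEll}
If all $L_s$ are $\lambda$-elliptic, Assumption \ref{AssEll} holds with the same $\lambda$ for every $\rho\in(0,\infty]$. If $L_{s_0}$ is $\lambda_0$-elliptic and $\rho<\infty$, it holds with $\lambda=\lambda_0/(1+\rho m)$, even when all other controls are degenerate. Our constants depend on $\rho$ and $m$ only through $\lambda$.
\end{remark}

\section{A Method with One Linear Solve per Time Step}\label{SecMethod}

\subsection{The Algorithm} Each step of the iteration in \cite[Algorithm 3.2]{WR11} solves a linear system determined by a set of active controls at each node. We solve one such system and move on to the next time level.

\begin{alg}\label{AlgOne}
Set $u^0:=P$. For $n\geq1$, choose at each node any $J^n$ that maximises $H_J(u^{n-1})$, and solve the linear system
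\begin{equation}\label{EqOne}
\partial u^n=H_{J^n}(u^n).
\end{equation}
\end{alg}

For $\rho<\infty$ and $b_s=u^{n-1}+kf_s$, system \eqref{EqOne} reads, row by row,
\begin{equation*}
\Big(A_{s_0}+\rho\sum_{s\in J^n}A_s\Big)u^n=b_{s_0}+\rho\sum_{s\in J^n}b_s\,,
\end{equation*}
which is system (3.2) of \cite{WR11}. To find $J^n$, it suffices to sort the numbers $H_s(u^{n-1})$, $s\neq s_0$, in decreasing order and to compare the $m$ initial segments of the list.

\subsection{Properties of the Algorithm} We write
\begin{equation*}
L^n:=L_{J^n},\qquad w^n:=\partial u^n,\qquad R^n:=F_\rho(u^n)-w^n\geq0,
\end{equation*}
and call $R^n$ the residual. The algorithm can be run beyond $n=M$, and \eqref{EqOne} gives $|u^n|\leq\|P\|_\infty+nk\Lambda$ for all $n$.

\begin{la}\label{LemRes}
We have $u\leq U_\rho\leq U$ and $(I-kL^1)w^1=F_\rho(P)$. Moreover,
\begin{align}
(I-kL^n)w^n&=w^{n-1}+R^{n-1},&&n\geq2,\label{EqW}\\
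R^n&\leq k(L^{n+1}-L^n)w^n,&&n\geq1.\label{EqR}
\end{align}
\end{la}
\begin{proof}
Since $\partial u^n\leq F_\rho(u^n)$ and $\partial U^n\geq F_\rho(U^n)$, the ordering follows from Lemma \ref{LemBasic}(iii). The choice of $J^n$ gives
$w^n=H_{J^n}(u^{n-1})+kL^nw^n=F_\rho(u^{n-1})+kL^nw^n$, which proves both identities. Finally, $R^n=H_{J^{n+1}}(u^n)-H_{J^n}(u^n)$, and the same difference evaluated at $u^{n-1}$ is non-positive. Subtracting it gives \eqref{EqR}.
\end{proof}

Equation \eqref{EqW} controls the residual along the Markov chain generated by the computed policy. The error, however, accumulates along the chain generated by the optimal policy. To pass from one to the other, we compare both with the counting measure. The following estimates are discrete versions of results of Krylov and Safonov \cite{KS}, Fabes and Stroock \cite{FS} and Krylov \cite{Kr12}. For difference operators, the method was developed by Kuo and Trudinger \cite{KT}. Since we need constants that do not depend on $k/h^2$, we give a full proof.

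\begin{prop}\label{PropOcc}
Let $L^{(1)},L^{(2)},\dots$ be $\lambda$-elliptic operators on $h\Z^d$ with $c=0$. Let $(X_j)$ be the Markov chain with $X_0=x$ whose $j$-th step has transition matrix $(I-kL^{(j)})^{-1}$. Let $B\in\mathbb{N}$ and $r:=\sqrt{Bk}$, and suppose that $h\leq r\leq r_1$. There exist $C>0$ and $p\geq1$, depending only on $d$, $\Xi$, $\lambda$, $\Lambda$ and $r_1$, with the following properties.
\begin{itemize}
\item[(i)] For all non-negative functions $\varphi_j$,
\begin{equation*}
\frac1B\sum_{j=1}^{4B}\E\,\varphi_j(X_j)\leq\sum_{i\in\Z^d}\frac{C}{(1+|i|)^{d+1}}\bigg(\frac{kh^d}{r^{d+2}}\sum_{j=1}^{4B}\ \sum_{|y-x-ri|_\infty\leq r}\varphi_j(y)^{d+1}\bigg)^{\frac1{d+1}}.
\end{equation*}
\item[(ii)] For every set $E$ of grid points $(j,y)$ with $B<j\leq3B$ and $|y-x|_\infty\leq r$,
\begin{equation*}
\frac1B\sum_{j}\Prb\big((j,X_j)\in E\big)\geq\frac1C\bigg(\frac{kh^d}{r^{d+2}}\,\#E\bigg)^p.
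\end{equation*}
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{AppOcc}.
\end{proof}

\section{Error Estimates in One Space Dimension}\label{Sec1D}

We work in the Dirichlet setting. Let $D^+$, $D$ and $D^2$ be the forward, central and second difference quotients. A $\lambda$-elliptic operator has the form $aD^2+\mu D-c$ with $\lambda\leq a\leq\Lambda$ and $|\mu|\leq\Lambda$. We use
\begin{equation*}
(v,v'):=h\sum_xv(x)v'(x),\qquad\|v\|^2:=(v,v),\qquad\tn{v}^2:=k\sum_n\|v^n\|^2.
\end{equation*}
On the interval, the sums run over the interior nodes (over all edges for $D^+v$) and over $1\leq n\leq M$. If $v$ vanishes at the end points, then $\|v\|_\infty$ and $\|Dv\|$ are at most $\|D^+v\|\leq\|D^2v\|$. Unless stated otherwise, $C$ and $k_0$ denote positive constants depending only on $\lambda$, $\Lambda$ and $T$.

\subsection{Two Linear Estimates} The first is the usual energy estimate, which was applied to difference schemes for HJB equations in \cite{BPR}.

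\begin{la}\label{LemEnergy}
Let $k\leq k_0$ and $0\leq n_0<n_1\leq M$. Suppose that $v^{n_0},\dots,v^{n_1}$ vanish at the end points and satisfy $\partial v^n=\bar L^nv^n+\xi^n$ for $n>n_0$, where the $\bar L^n$ are $\lambda$-elliptic. Then
\begin{equation*}
\max_n\|D^+v^n\|^2+k\sum_{n>n_0}\|D^2v^n\|^2\leq C\|D^+v^{n_0}\|^2+Ck\sum_{n>n_0}\|\xi^n\|^2.
\end{equation*}
\end{la}
\begin{proof}
Summation by parts gives
\begin{equation}\label{EqSBP}
\|D^+v^n\|^2-\|D^+v^{n-1}\|^2\leq-2k(\partial v^n,D^2v^n).
\end{equation}
The right hand side is at most $-\lambda k\|D^2v^n\|^2+Ck\|D^+v^n\|^2+Ck\|\xi^n\|^2$, and we apply the discrete Gronwall inequality.
\end{proof}

The second estimate is what allows an arbitrary ellipticity ratio. It says that a non-negative subsolution cannot, on average, lose a fixed fraction of its size in every time step, unless a source replaces it.

\begin{la}\label{LemAbs}
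For every $\varepsilon>0$, there exist $C_\varepsilon$, $k_\varepsilon>0$, depending only on $\varepsilon$, $\lambda$ and $\Lambda$, such that the following holds for $k\leq k_\varepsilon$. Let $0\leq\psi\leq\zeta$ and $g\geq0$ be finitely supported functions on $\Z\times h\Z$ with
\begin{equation}\label{EqSub}
(I-k\bar L^n)\zeta^n\leq\zeta^{n-1}-\psi^{n-1}+kg^n,\qquad n\in\Z,
\end{equation}
where the $\bar L^n$ are $\lambda$-elliptic with $c=0$. Then, with norms taken over $\Z\times h\Z$,
\begin{equation*}
\tn{\psi}\leq\varepsilon\tn{\zeta}+C_\varepsilon k\tn{g}.
\end{equation*}
\end{la}
\begin{proof}
Suppose first that $k\leq\nu_0h^2$ for a small $\nu_0>0$. Then $(I-k\bar L^n)^{-1}$ has $\ell^2$ norm at most $1+C\nu_0$. Since $(\zeta-\psi)^2\leq\zeta^2-\psi^2$, we obtain
\begin{equation*}
\|\zeta^n\|^2\leq(1+C\nu_0)\big(\|\zeta^{n-1}\|^2-\|\psi^{n-1}\|^2\big)+C\nu_0^{-1}k^2\|g^n\|^2.
\end{equation*}
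Summing over $n$ gives $\tn{\psi}^2\leq C\nu_0\tn{\zeta}^2+C\nu_0^{-1}k^2\tn{g}^2$. We fix $\nu_0$ so that $C\nu_0\leq\varepsilon^2$.

Now let $k>\nu_0h^2$. Take an integer $B\geq1/\nu_0$ and assume $k\leq1/B$, so that $r=\sqrt{Bk}$ satisfies $h\leq r\leq1$. Given $(n,x)$, let $(X_j)$ be the chain of Proposition \ref{PropOcc} with $L^{(j)}=\bar L^{n-j+1}$. Iterating \eqref{EqSub} $j_0$ times gives
\begin{equation*}
\zeta^n(x)+\sum_{j=1}^{j_0}\E\,\psi^{n-j}(X_j)\leq\E\,\zeta^{n-j_0}(X_{j_0})+k\sum_{j=1}^{j_0}\E\,g^{n-j+1}(X_j).
\end{equation*}
We average over $3B<j_0\leq4B$. With $\varphi^n:=\zeta^n+Bkg^{n+1}$, this yields
\begin{equation}\label{EqAvg}
\zeta^n(x)+\sum_{j=1}^{3B}\E\,\psi^{n-j}(X_j)\leq\frac1B\sum_{j=1}^{4B}\E\,\varphi^{n-j}(X_j).
\end{equation}
Divide the grid into the cells $Q_{l,i}:=\{lB<n\leq(l+1)B,\ ir\leq x<(i+1)r\}$. They are non-empty and satisfy $kh\,\#Q_{l,i}\leq2r^3$. By Proposition \ref{PropOcc}(i), for $(n,x)\in Q_{l,i}$ the right hand side of \eqref{EqAvg} is at most
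\begin{equation*}
\Theta_{l,i}:=Cr^{-3/2}\sum_{l'=l-4}^{l}\ \sum_{i'\in\Z}\frac{\tn{\varphi\mathbf{1}_{Q_{l',i'}}}}{(1+|i-i'|)^2}\,.
\end{equation*}
Young's convolution inequality shows that $r^3\sum_{l,i}\Theta_{l,i}^2\leq C\tn{\varphi}^2$.

Fix a cell and put $\Theta:=\Theta_{l,i}+\Theta_{l+2,i}$. By \eqref{EqAvg}, $\psi\leq\zeta\leq\Theta$ on $Q_{l,i}$. Let $E$ be the subset of $Q_{l,i}$ on which $\psi>B^{-1/2}\Theta$, and set $\eta:=khr^{-3}\#E$. We apply \eqref{EqAvg} at a point of $Q_{l+2,i}$ with $n=(l+3)B$. The cell $Q_{l,i}$ then corresponds to $2B\leq j<3B$, so Proposition \ref{PropOcc}(ii) gives $B^{1/2}\Theta\eta^p\leq C\Theta$. Hence $\eta\leq CB^{-1/(2p)}$, which also holds if $\Theta=0$ because $E$ is then empty. It follows that
\begin{equation*}
\tn{\psi\mathbf{1}_{Q_{l,i}}}^2\leq Cr^3\Theta^2\big(B^{-1}+B^{-1/(2p)}\big).
\end{equation*}
Summing over the cells, we find $\tn{\psi}\leq CB^{-1/(4p)}(\tn{\zeta}+Bk\tn{g})$, with $C$ independent of $B$. It remains to choose $B$ large.
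\end{proof}

\subsection{The Error of the Algorithm} We set
\begin{equation*}
W^n:=\partial U^n_\rho\,,\qquad e^n:=u^n-U^n_\rho\,,\qquad z^n:=\partial e^n=w^n-W^n.
\end{equation*}
All three vanish at the end points. The error over the whole time interval is controlled by the first time step, without any regularity of the coefficients.

\begin{prop}\label{PropMain}
For $k\leq k_0$, we have $\mathcal{X}\leq C\mathcal{E}$, where
\begin{equation*}
\mathcal{X}:=\max_n\|D^+e^n\|+\tn{z},\qquad\mathcal{E}:=k\|D^+W^1\|+\sqrt{k}\,\big(\|z^1\|+\|R^1\|\big).
\end{equation*}
\end{prop}
\begin{proof}
By Lemma \ref{LemBasic}(ii), there are $\lambda$-elliptic operators $\tilde L^n$ with $\partial W^n=\tilde L^nW^n$ for $n\geq2$. Lemma \ref{LemEnergy} gives
\begin{equation}\label{EqWbound}
k\sum_{n\geq2}\|kD^2W^n\|^2\leq C\mathcal{E}^2.
\end{equation}

\emph{Step 1: only the negative part of $z$ matters.} We have
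\begin{equation*}
z^n+R^n=F_\rho(u^n)-F_\rho(U^n_\rho)=\bar aD^2e^n+\bar\mu De^n-\bar ce^n
\end{equation*}
with $\lambda$-elliptic coefficients. Solving for $D^2e^n$ and using $R^n\geq0$, we get
\begin{equation*}
-z^nD^2e^n\leq-\frac{(z^n)^2}{2\Lambda}+\frac{(z^n)^-R^n}{\lambda}+C\big(|De^n|^2+|e^n|^2\big).
\end{equation*}
We insert this into \eqref{EqSBP}. Since $e^0=0$, Gronwall's inequality gives
\begin{equation}\label{EqStep1}
\mathcal{X}^2\leq Ck\sum_{n=1}^M\big((z^n)^-,R^n\big).
\end{equation}

\emph{Step 2: a bound for the residual.} Let $\vartheta\in[\lambda/\Lambda,\Lambda/\lambda]$ be the ratio of the leading coefficient of $L^{n+1}$ to that of $L^n$. Then $L^{n+1}-\vartheta L^n$ has no second order part. For $n\geq2$, \eqref{EqR} and \eqref{EqW} therefore imply
\begin{align*}
R^n&\leq(\vartheta-1)\big(w^n-w^{n-1}-R^{n-1}\big)+Ck\big(|Dw^n|+|w^n|\big)\\
&\leq(1-\lambda/\Lambda)R^{n-1}+C|w^n-w^{n-1}|+Ck\big(|Dw^n|+|w^n|\big).
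\end{align*}
Here $w^n-w^{n-1}=z^n-z^{n-1}+k\tilde L^nW^n$ and $kw^n=e^n-e^{n-1}+kW^n$. Taking norms, absorbing the first term and using \eqref{EqWbound}, we obtain
\begin{equation}\label{EqStep2}
\tn{R}\leq C(\mathcal{X}+\mathcal{E}).
\end{equation}

\emph{Step 3: $z^-$ and $R$ are rarely large together.} Subtracting the equation for $W$ from \eqref{EqW} gives
\begin{equation}\label{EqZ}
(I-kL^n)z^n=z^{n-1}+R^{n-1}-k(\tilde L^n-L^n)W^n,\qquad n\geq2.
\end{equation}
For $2\leq n\leq M$, we define at the interior nodes
\begin{equation*}
\zeta^n:=(z^n)^-,\quad\psi^n:=\min\{\zeta^n,R^n\},\quad g^n:=|(\tilde L^n-L^n)W^n|+\mathbf{1}_{\{n=2\}}\frac{|z^1|}{k}\,,
\end{equation*}
and $\bar L^n:=L^n_\circ$. At all other points of $\Z\times h\Z$, we set $\zeta=\psi=g=0$ and $\bar L^n:=\lambda D^2$. Then \eqref{EqSub} holds. Indeed, where $\zeta^n=0$, its left hand side is non-positive and its right hand side is non-negative. Where $\zeta^n>0$, we have $\bar L^n\zeta^n\geq L^n(-z^n)$, and we use \eqref{EqZ} together with $(z+R)^-=z^--\min\{z^-,R\}$. By \eqref{EqWbound}, $k\tn{g}\leq C\mathcal{E}$. Lemma \ref{LemAbs} now gives $\tn{\psi}\leq\varepsilon\mathcal{X}+CC_\varepsilon\mathcal{E}$ for $k\leq k_\varepsilon$.

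Since $\zeta R\leq\psi(\zeta+R)$, and the term $n=1$ in \eqref{EqStep1} is at most $C\mathcal{E}^2$, we conclude from \eqref{EqStep1} and \eqref{EqStep2} that
\begin{equation*}
\mathcal{X}^2\leq C\mathcal{E}^2+C(\varepsilon\mathcal{X}+C_\varepsilon\mathcal{E})(\mathcal{X}+\mathcal{E}),
\end{equation*}
with $C$ independent of $\varepsilon$. We choose $\varepsilon=1/(2C)$ and $k_0\leq k_\varepsilon$.
\end{proof}

\begin{theorem}\label{Thm1D}
In the Dirichlet setting, let Assumption \ref{AssEll} hold, and let $P:[0,1]\to[-K,K]$ be $K$-Lipschitz. There exist $k_0=k_0(\lambda,\Lambda,T)>0$ and $C=C(\lambda,\Lambda,T,K)$ such that the following holds for all $h$ and all $k\leq k_0$, at all nodes and time levels.
\begin{itemize}
\item[(a)] If every $H_s(P)$, extended by zero to the end points, is $K$-Lipschitz on the grid, then $0\leq U_\rho-u\leq Ck$.
\item[(b)] If $P'$ has total variation at most $K$, then $0\leq U_\rho-u\leq Ck^{1/4}$.
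\item[(c)] If every $L_s$ is $\lambda$-elliptic, then $0\leq U-U_\rho\leq C/\rho$.
\end{itemize}
In particular, the hypotheses of (a) and (c) together give $0\leq U-u\leq C(1/\rho+k)$.
\end{theorem}
\begin{proof}
The lower bounds are in Lemma \ref{LemRes}. Since $\|e^n\|_\infty\leq\mathcal{X}$, parts (a) and (b) follow from Proposition \ref{PropMain} once we have estimated $\mathcal{E}$.

(a) The function $F_\rho(P)$, extended by zero, is $K$-Lipschitz. Each of $v=w^1$ and $v=W^1$ solves an equation $(I-k\bar L)v=F_\rho(P)$ with $\bar L$ $\lambda$-elliptic. By Lemma \ref{LemEnergy}, $\|D^+v\|+\sqrt k\,\|D^2v\|\leq C$. Hence $\|v-F_\rho(P)\|\leq C\sqrt k$, so that $\|z^1\|\leq C\sqrt k$. Also, \eqref{EqR} gives $\|R^1\|\leq C\sqrt k$. Thus $\mathcal{E}\leq Ck$.

(b) Let $P_0$ be the affine function with the same boundary values as $P$. Extend $P-P_0$ to an odd function of period two, mollify it with an even kernel of width $\sqrt k$, and add $P_0$. The result $\tilde P$ has the boundary values of $P$ and satisfies $|\tilde P|+|\tilde P'|\leq C$. Interpolation between $L^1$ and $L^\infty$ gives
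\begin{equation*}
\|D^+(P-\tilde P)\|\leq\|P'-\tilde P'\|_{L^2}\leq Ck^{1/4},\qquad\|D^2\tilde P\|\leq\|\tilde P''\|_{L^2}\leq Ck^{-1/4}.
\end{equation*}
Each of $v=u^1$ and $v=U^1_\rho$ satisfies $(I-kL_J)(v-\tilde P)=P-\tilde P+kH_J(\tilde P)$ for some nodewise choice of $J$. Lemma \ref{LemEnergy} gives $\|D^+(v-P)\|+\sqrt k\,\|D^2v\|\leq Ck^{1/4}$. Consequently $k\|D^+W^1\|\leq Ck^{1/4}$, and $w^1$, $W^1$ and $F_\rho(u^1)$ have norm at most $Ck^{-1/4}$. Thus $\mathcal{E}\leq Ck^{1/4}$.

(c) Lemma \ref{LemEnergy}, applied to $U-P_0$, shows that $\tn{F(U)-H_{s_0}(U)}\leq C$. The difference $v=U-U_\rho$ satisfies $v^0=0$ and $\partial v^n=\bar L^nv^n+F(U^n)-F_\rho(U^n)$. The claim follows from \eqref{PenDefect} and a second application of Lemma \ref{LemEnergy}.
\end{proof}

\section{Error Estimates in Arbitrary Dimension}\label{SecdD}

We now work in the periodic setting. The energy estimate is no longer available, and we use the regularity of the differential equation instead. Estimates in measure were turned into algebraic rates for monotone schemes by Caffarelli and Souganidis \cite{CS}, and our argument is in a similar spirit.

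\begin{ass}\label{AssCons}
The operators in \eqref{HJB} are $\mathcal{L}_s=\operatorname{tr}(a_s\nabla^2)+\mu_s\cdot\nabla-c_s$. The functions $a_s$, $\mu_s$, $c_s$ and $f_s$ are periodic, bounded by $\Lambda$ and $\Lambda$-Lipschitz. The averages $a_J$, formed as in \eqref{DefHJ}, satisfy $a_J\geq\lambda I$. The operator $L_s$ has zero order coefficient $c_s$ and weights $q_s$ with
\begin{equation*}
\Big|\frac12\sum_{\ell}q_s(x,\ell)\ell\ell^{\top}-a_s(x)\Big|+\Big|\frac1h\sum_\ell q_s(x,\ell)\ell-\mu_s(x)\Big|\leq\Lambda h.
\end{equation*}
\end{ass}

We quote the Evans-Krylov theorem in the following form (see \cite{Kr87,Kr18}). Consider \eqref{HJB} for any finite family of operators whose coefficients and source terms are periodic, bounded by $\Lambda$ and $\Lambda$-Lipschitz, with diffusion matrices at least $\lambda I$. There exist $\alpha\in(0,1)$ and $C$, depending only on $d$, $\lambda$, $\Lambda$ and $T$, such that for periodic $P\in C^3$ there is a periodic classical solution with
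\begin{equation}\label{EqEK}
\|V\|_{C^{1+\alpha/2,\,2+\alpha}([0,T]\times\mathbb{R}^d)}\leq C\big(1+\|P\|_{C^3}\big).
\end{equation}

In this section, $P$ is periodic, $K$-Lipschitz and bounded by $K$, and constants may depend on $d$, $\Xi$, $\lambda$, $\Lambda$, $T$ and $K$. We write $P_\varepsilon$ for a mollification of $P$ of width $\varepsilon\leq1$. We use Proposition \ref{PropOcc} with $B:=\lceil\max\{T,1\}/k\rceil\geq M$, for which $1\leq r^2\leq T+2$.

\begin{la}\label{LemSmall}
Let $E$ be the set of grid points $(n,x)$ with $1\leq n\leq M$, $x\in[0,1)^d$ and $R^n(x)>k^{1/4}$. There exist $C$ and $p\geq1$ such that $kh^d\#E\leq Ck^{1/(4p)}$.
\end{la}
\begin{proof}
For $\varepsilon=\sqrt k$, Taylor's formula gives $|H_J(P_\varepsilon)|\leq C/\varepsilon$. From
$(I-kL^1)(u^1-P_\varepsilon)=P-P_\varepsilon+kH_{J^1}(P_\varepsilon)$, we deduce $|u^1-P|\leq C\sqrt k$. Hence $w^1\geq-\omega$ with $\omega:=Ck^{-1/2}$. By \eqref{EqW}, the functions $v^n:=w^n+\omega$ satisfy $(I-kL^n)v^n\geq v^{n-1}+R^{n-1}$, so they are all non-negative. As the zero order coefficient is at most $\Lambda$, it follows that
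\begin{equation}\label{EqV}
v^n\geq\frac1{1+k\Lambda}\Big(I-\frac{kL^n_\circ}{1+k\Lambda}\Big)^{-1}\big(v^{n-1}+R^{n-1}\big),\qquad n\geq2.
\end{equation}
The operators $L^n_\circ/(1+k\Lambda)$ are $\lambda/(1+\Lambda)$-elliptic.

Since $k\sum_{2B<n\leq3B}w^n=u^{3B}-u^{2B}\leq C$, there is an $n_*\in(2B,3B]$ with $v^{n_*}(0)\leq C\omega$. Iterating \eqref{EqV} from $(n_*,0)$ gives, for the corresponding chain,
\begin{equation*}
C\omega\geq(1+k\Lambda)^{-3B}\sum_{j=1}^{n_*-1}\E\,R^{n_*-j}(X_j).
\end{equation*}
The levels $1\leq n\leq M$ correspond to indices $B<j<3B$, and $(1+k\Lambda)^{3B}\leq C$. Proposition \ref{PropOcc}(ii) therefore yields $k^{1/4}B(kh^d\#E)^p\leq Ck^{-1/2}$. Since $B\geq1/k$, the lemma follows.
\end{proof}

\begin{theorem}\label{ThmdD}
In the periodic setting, let Assumptions \ref{AssEll} and \ref{AssCons} hold, and let $P$ be $K$-Lipschitz and bounded by $K$. There exist $C$, $\gamma>0$, depending only on $d$, $\Xi$, $\lambda$, $\Lambda$, $T$ and $K$, such that for all $h$ and $k$
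\begin{equation}\label{EqRateD}
0\leq U_\rho-u\leq Ck^\gamma.
\end{equation}
If, in addition, $a_s\geq\lambda I$ for every $s$ and $\|P\|_{C^3}\leq K$, then the solution $V$ of \eqref{HJB} satisfies
\begin{equation}\label{EqRateV}
|V(nk,x)-u^n(x)|\leq C\big(\rho^{-1}+h^\gamma+k^\gamma\big).
\end{equation}
\end{theorem}
\begin{proof}
Suppose first that $h\geq k^{1/8}$. Admissible operators have maximum norm at most $Ch^{-2}$, so \eqref{EqOne} gives $|w^n|\leq Ch^{-2}$, and \eqref{EqR} gives $R^n\leq Ckh^{-4}\leq C\sqrt k$. By Lemma \ref{LemBasic}(iii), $U_\rho-u\leq C\sqrt k$.

Now let $h<k^{1/8}$ and $0<\varepsilon\leq1$. Let $\phi$ be the restriction to the grid of the solution of \eqref{HJB} with the averaged operators $\mathcal{L}_J$, the sources $f_J$ and the initial value $P_\varepsilon$. Since $\|P_\varepsilon\|_{C^3}\leq C\varepsilon^{-2}$, estimate \eqref{EqEK} and Taylor's formula give
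\begin{equation*}
|\partial\phi^n-F_\rho(\phi^n)|\leq\delta:=C\varepsilon^{-2}k^{\alpha/8},\qquad|\partial\phi^n-H_J(\phi^n)|\leq C\varepsilon^{-2}\quad\text{for all }J.
\end{equation*}
By Lemma \ref{LemBasic}(iii), $U_\rho\leq\phi+C\varepsilon+T\delta$. To bound $\phi-u$, we use that, for every $J$,
\begin{equation}\label{EqMix}
(\partial-L_J)(\phi-u)^n=\big(\partial\phi^n-H_J(\phi^n)\big)+\big(H_J(u^n)-w^n\big).
\end{equation}
Extend the set $E$ of Lemma \ref{LemSmall} periodically to $E'$. On $E'$, we choose $J=J^n$, so that the second bracket vanishes. Off $E'$, we choose a maximiser of $H_J(\phi^n)$. The first bracket is then at most $\delta$, and the second is at most $R^n\leq k^{1/4}$. This defines $\lambda$-elliptic operators $\hat L^n$ for which the right hand side of \eqref{EqMix} is at most $\delta+k^{1/4}+C\varepsilon^{-2}\mathbf{1}_{E'}$. We have $0\leq(I-k\hat L^n)^{-1}\leq(I-k\hat L_\circ^n)^{-1}$ entrywise. Hence, for the chain started at $x$ with $L^{(j)}=\hat L_\circ^{n-j+1}$,
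\begin{equation*}
(\phi-u)^n(x)\leq C\varepsilon+T(\delta+k^{1/4})+C\varepsilon^{-2}k\sum_{j=1}^n\Prb\big((n-j+1,X_j)\in E'\big).
\end{equation*}
By Proposition \ref{PropOcc}(i), the last term is at most $C\varepsilon^{-2}(kh^d\#E)^{1/(d+1)}$. Define $\gamma$ by $3\gamma=\min\{\alpha/8,\,1/(4p(d+1))\}$. Lemma \ref{LemSmall} then gives $U_\rho-u\leq C(\varepsilon+\varepsilon^{-2}k^{3\gamma})$, and the choice $\varepsilon=k^\gamma$ proves \eqref{EqRateD}.

Under the additional hypotheses, \eqref{EqEK} applies to $V$. Together with \eqref{PenDefect}, it gives $|\partial V^n-F_\rho(V^n)|\leq C(\rho^{-1}+h^\alpha+k^{\alpha/2})$ on the grid. By Lemma \ref{LemBasic}(iii), $|V-U_\rho|$ obeys a bound of the same form, and \eqref{EqRateV} follows from \eqref{EqRateD}.
\end{proof}

\section{Examples and Comparison with Policy Iteration}\label{SecEx}

\subsection{Models from Finance} The examples in \cite[Section 4]{WR11} are uncertain volatility, transaction costs, and unequal borrowing and lending rates with stock borrowing fees. In each of them, a control is a choice of volatility $\sigma_s$, interest rate $r_s\geq0$ and dividend rate $\delta_s$, and $f_s=0$. In terms of the logarithm of the asset price and the time to maturity, the coefficients are the constants
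\begin{equation*}
a_s=\tfrac12\sigma_s^2\,,\qquad\mu_s=r_s-\delta_s-\tfrac12\sigma_s^2\,,\qquad c_s=r_s\,.
\end{equation*}
We truncate to a bounded interval and rescale it to $[0,1]$, keeping the notation for the coefficients. Central differences give the weights $q_s(x,\pm1)=a_s\pm h\mu_s/2$. If all volatilities are positive and $h|\mu_s|\leq a_s$, every $L_s$ is $\lambda$-elliptic with $\lambda=\min_sa_s/2$.

Theorem \ref{Thm1D} then applies to all these models, with one tridiagonal solve per time step. For a $C^3$ payoff with compact support in the open interval, it gives $0\leq U-u\leq C(1/\rho+k)$. For calls, puts and butterfly spreads, it gives $0\leq U-u\leq C(1/\rho+k^{1/4})$. The experiments in \cite{WR11} use a grid that is uniform in the asset price and extends to zero, where the equation degenerates. That grid is not covered by our results.

\subsection{A Degenerate Equation} For obstacle problems, policy iteration is known to move a free boundary by as little as one node per step (cf.\,\cite{BMZ,RW}). Combined with Theorem \ref{ThmdD}, the same effect separates the two methods. In the periodic setting with $d=1$ and $T=1$, consider
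\begin{equation}\label{EqDeg}
V_t=\max\{V_{xx},0\},\qquad P(x)=\cos4\pi x-2\cos2\pi x,
\end{equation}
with $L_{s_0}=D^2$, $L_{s_1}=0$ and $f_{s_0}=f_{s_1}=0$. By policy iteration, we mean the method that, at each step, chooses a maximiser of $H_s$ at the most recently computed vector and solves the corresponding linear system for the current time level. It starts from $P$ and may take any positive number of steps at each level.

\begin{prop}\label{PropSep}
For problem \eqref{EqDeg}, the following statements hold.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, there exist $\rho<\infty$ and $M$ such that Algorithm \ref{AlgOne}, which uses $M$ linear solves, satisfies $0\leq U-u\leq\varepsilon$ for all $h$.
\item[(ii)] There exists $x_0>0$ such that, for all $h$ and $M$, policy iteration with at most $x_0/h$ linear solves in total misses $U^M(0)$ by more than $1/2$.
\end{itemize}
\end{prop}
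\begin{proof}
(i) The functions $y^n:=D^2U^n$ satisfy $y^n-kD^2(y^n)^+=y^{n-1}$. At a minimum point of $y^n$, we have $D^2(y^n)^+\geq0$, so $\min y^n\geq\min y^{n-1}$. Thus $F(U)-H_{s_0}(U)=(D^2U)^-\leq\|P''\|_\infty$. By \eqref{PenDefect} and Lemma \ref{LemBasic}(iii), $U-U_\rho\leq\|P''\|_\infty/\rho$. We fix $\rho$ so that this is at most $\varepsilon/2$. By Remark \ref{RemEll}, Theorem \ref{ThmdD} applies, and $U_\rho-u\leq\varepsilon/2$ for $M$ large, uniformly in $h$.

(ii) Since $P''(0)=-8\pi^2$, we can choose $x_0$ with $P''<0$ on $[-x_0,x_0]$. We claim that after $j$ solves, all vectors computed so far agree with $P$ at the nodes $|x|\leq x_0-jh$. If this holds for $j$, then at the nodes $|x|\leq x_0-(j+1)h$ the latest vector has a negative second difference. The control $s_1$ is chosen there, and the next solve copies the value of the previous time level. This proves the claim, so the computed value at $x=0$ stays equal to $P(0)=-1$.

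On the other hand, $U^M\geq(I-kD^2)^{-M}P$. The function $\cos2\pi x$ is an eigenfunction of $-D^2$ with eigenvalue $4h^{-2}\sin^2\pi h\geq16$, and the other mode of $P$ contributes a non-negative amount at $x=0$. Hence $U^M(0)\geq-2(1+16k)^{-M}\geq-2/17$.
\end{proof}

\section{Conclusion}

For uniformly parabolic problems with time-independent coefficients, the penalty iteration need not be run to termination. One linear solve per time step gives errors that are bounded uniformly in the mesh width. On an interval, with smooth compatible data and small time steps, it retains both the order $1/\rho$ of the penalisation and the order $k$ of the time discretisation. For a fixed penalty parameter, a single non-degenerate control is enough, and this can give the penalty method an advantage over policy iteration. We do not claim that the exponent $1/4$ for payoffs with kinks is optimal. The exponent $\gamma$ in higher dimensions is not explicit, and we do not know whether it can be taken equal to one for smooth data.

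\appendix
\section{Proof of Proposition \ref{PropOcc}}\label{AppOcc}

We first prove the estimates for explicit schemes, following the ideas of \cite{KS,KT,Kr12}. We then write an implicit step as a random number of explicit steps.

Fix $\kappa$, $\beta>0$. For $R\geq1$, an \emph{$R$-walk} is a time-inhomogeneous Markov chain $(Y_t)$ on $\Z^d$ with increments in $\Xi\cup\{0\}$, such that each of the increments $0,\pm e_1,\dots,\pm e_d$ has conditional probability at least $\kappa$, and the conditional mean increment has norm at most $\beta/R$. An $R$-walk is also an $R'$-walk for $1\leq R'\leq R$. In the next three lemmas, positive constants $c$ and $C$ depend on $d$, $\Xi$, $\kappa$, $\beta$ and, where it appears, $A$.

\begin{la}\label{LemABP}
For every $R$-walk, every $t_1\in\mathbb{N}$ and every finitely supported $\varphi\geq0$,
\begin{equation*}
\E\sum_{t<t_1}\varphi(t,Y_t)\leq C\Big(1+\frac{t_1}{R^2}\Big)R^{\frac d{d+1}}\|\varphi\|_{\ell^{d+1}}\,.
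\end{equation*}
\end{la}
\begin{proof}
The case $t_1=1$ is trivial. By the Markov property, it therefore suffices to treat $t_1\leq cR^2$ for a small $c$. Let $v(t,y)$ be the expected sum over the times in $[t,t_1)$, given $Y_t=y$. We may assume that its maximum $G=v(t_0,y_0)$ is positive. For $\xi\in\mathbb{R}^d$ with $|\xi-y_0|\leq R/2$, set
\begin{equation*}
\chi_\xi(y):=G|y-\xi|^2/R^2,\qquad\Psi_t(\xi):=\max_y\big(v(t,y)-\chi_\xi(y)\big)^+.
\end{equation*}
Then $\Psi_{t_0}\geq3G/4$ and $\Psi_{t_1}=0$. Suppose that $\Psi_t(\xi)>\Psi_{t+1}(\xi)$, and let $y$ attain the maximum at time $t$. Then $|y-\xi|\leq R$. The function $\Gamma:=\Psi_{t+1}(\xi)+\chi_\xi-v(t+1,\cdot)$ is non-negative. If $\Pi$ is the transition matrix at time $t$, then $v(t,\cdot)=\varphi(t,\cdot)+\Pi v(t+1,\cdot)$, and so
\begin{equation*}
\Psi_t(\xi)-\Psi_{t+1}(\xi)+\Pi\Gamma(y)=\varphi(t,y)+(\Pi\chi_\xi-\chi_\xi)(y)\leq\tilde\varphi(t,y):=\varphi(t,y)+CG/R^2.
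\end{equation*}
In particular, $|\Gamma(y+e_i)-\Gamma(y-e_i)|\leq\tilde\varphi(t,y)/\kappa$. For fixed $(t,y)$, this difference is an affine function of $\xi_i$ with slope $-4G/R^2$. The points $\xi$ that lead to $(t,y)$ thus form a set of measure at most $C(\tilde\varphi(t,y)R^2/G)^d$. Integrating $\sum_t(\Psi_t-\Psi_{t+1})^+\geq3G/4$ over $\xi$ gives
\begin{equation*}
G^{d+1}\leq CR^d\sum_{t<t_1}\ \sum_{|y-y_0|\leq2R}\tilde\varphi(t,y)^{d+1}\leq CR^d\|\varphi\|_{\ell^{d+1}}^{d+1}+C\frac{t_1}{R^2}G^{d+1}.
\end{equation*}
For small $c$, the last term can be absorbed.
\end{proof}

\begin{la}\label{LemReach}
Let $A\geq1$, and let $Y$ be an $R$-walk with $Y_0=y$. Let $y'\in\Z^d$ and $t\in\mathbb{N}$ satisfy $|y'-y|_\infty\leq AR$, $|y'-y|_1\leq t$ and $R^2/A\leq t\leq AR^2$. Then $\Prb(|Y_t-y'|_\infty\leq R/A)\geq c$.
\end{la}
\begin{proof}
We have $\Prb(Y_t=y')\geq\kappa^t$, so we may assume that $R$ is large. The process $Z_j:=(A/R)(Y_j-y-(j/t)(y'-y))$ has increments of size at most $C/R$, conditional mean at most $C/R^2$, and conditional covariance at least $cR^{-2}I$. Put $\sigma(z):=(1-|z|^2)^+$. The function $\sigma^4$ is of class $C^3$, with gradient $-8\sigma^3z$ and Hessian $48\sigma^2zz^\top-8\sigma^3I$. By Taylor's formula, the conditional mean increment of $\sigma^4(Z_j)$ is at least
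\begin{equation*}
R^{-2}\big(c\sigma^2(1-\sigma)-C\sigma^3\big)-CR^{-3}\geq-CR^{-2}\sigma^4-CR^{-3}.
\end{equation*}
Hence $\Prb(|Z_t|<1)\geq\E\,\sigma^4(Z_t)\geq(1-CR^{-2})^t-CtR^{-3}\geq c$ for large $R$.
\end{proof}

\begin{la}\label{LemInk}
Let $Y$ be an $R$-walk with $Y_0=0$, and let $\mathsf{G}(E):=\sum_t\Prb((t,Y_t)\in E)$. For every $A\geq1$, there exist $c>0$ and $p\geq1$, depending only on $d$, $\Xi$, $\kappa$, $\beta$ and $A$, such that every set $E$ of lattice points $(t,y)$ with $dR^2\leq t\leq AR^2$ and $|y|_\infty\leq R$ satisfies
\begin{equation*}
\mathsf{G}(E)\geq cR^2\big(\#E/R^{d+2}\big)^p.
\end{equation*}
\end{la}
\begin{proof}
We may assume that $E$ is non-empty. Each of its points is visited with probability at least $\kappa^{AR^2}$, so we may also assume that $R$ is large. A \emph{box} of side $a\in\{1,2,4,\dots\}$ is the set $Q$ of lattice points in $[t_Q,t_Q+a^2)\times(y+[0,a)^d)$, where $t_Q\in a^2\Z$ and $y\in a\Z^d$. Its centre is $y_Q:=y+\lfloor a/2\rfloor(1,\dots,1)$. Any two boxes are nested or disjoint. The boxes of side $a/2$ in $Q$ are its children.

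\emph{Step 1: full boxes.} Let $a\leq R$, and start the walk at time $t_Q$ within maximum distance $a/8$ of $y_Q$. Its expected number of visits to $Q$ is at least $ca^2$. For bounded $a$, the starting point alone shows this. For large $a$, Doob's inequality shows that, with probability at least $1/2$, the walk moves less than $a/4$ in the first $ca^2$ steps. Suppose that a set $E'$ contains at least a fraction $\theta$ of $Q$. By Lemma \ref{LemABP}, the expected number of visits to $Q\setminus E'$ is at most $C(1-\theta)^{1/(d+1)}a^2$. We can thus fix $\theta\in(0,1)$ such that the expected number of visits to $Q\cap E'$ is at least $ca^2$. We then call $Q$ \emph{full} for $E'$. We also fix an integer $b$ with $b/(b+d+1)\geq\sqrt\theta$.

Let $R'\in(R,2R]$ be a power of two and $\mathcal{D}:=[-R',R')^d\cap\Z^d$. Let $n$ be the least positive integer with $\theta^{-n/2}\#E>(AR^2+1)\#\mathcal{D}$. Then
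\begin{equation}\label{EqN}
n\leq C\big(1+\log^+(R^{d+2}/\#E)\big)\leq C\log R.
\end{equation}
Let $a_*$ be the largest power of two with $(n+1)(b+d)a_*^2\leq R^2/2$. Then $cR/\sqrt n\leq a_*\leq R$, and $a_*\geq8d$ since $R$ is large.

\emph{Step 2: enlarging the set.} Let $E'\subset[R^2/2,AR^2]\times\mathcal{D}$, and suppose that no box of side $a_*$ is full for $E'$. Among the boxes of side at most $a_*$ that are not full but have a full child, let $\hat Q_i=[t_i,t_i+a_i^2)\times\mathcal{D}_i$ be the maximal ones. They are disjoint. They cover $E'$, because every point of $E'$ is a full box of side one. Hence $\#E'\leq\theta\sum_i\#\hat Q_i$. Define
\begin{equation*}
S_i:=[t_i-(b+d)a_i^2,\,t_i-da_i^2)\times\mathcal{D}_i\,,\qquad E'':=\bigcup_iS_i\,.
\end{equation*}
The set $E''$ lies in $[0,AR^2]\times\mathcal{D}$, and its earliest time precedes that of $E'$ by at most $(b+d+1)a_*^2$. To see that its times are non-negative, note that $t_i>R^2/2-a_*^2$ and $(b+d+1)a_*^2\leq R^2/2$.

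If each interval of a finite family is stretched from its left end point by a common factor greater than one, the measure of the union grows by at most that factor. This is seen by treating each component of the union separately. Stretching the time interval of $S_i$ by $(b+d+1)/b$ covers that of $\hat Q_i$. Applying this at each point of $\mathcal{D}$, we obtain
\begin{equation}\label{EqGrow}
\#E''\geq\sqrt\theta\,\sum_i\#\hat Q_i\geq\theta^{-1/2}\#E'.
\end{equation}
Let $Q_i$ be a full child of $\hat Q_i$. From any point of $S_i$, Lemma \ref{LemReach} at scale $a_i$ shows that, with probability at least $c$, the walk is within $a_i/16$ of $y_{Q_i}$ at time $t_{Q_i}$. By Step 1 and the strong Markov property,
\begin{equation*}
\mathsf{G}(S_i)\leq ba_i^2\,\Prb(\text{the walk visits }S_i)\leq C\mathsf{G}(E'\cap Q_i).
\end{equation*}
Since the $Q_i$ are disjoint, $\mathsf{G}(E'')\leq C\mathsf{G}(E')$.

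\emph{Step 3: iteration.} Each $\hat Q_i$ meets $E'$, so $t_i$ is at least the earliest time of $E'$ rounded down to a multiple of $a_*^2$. This rounded time therefore decreases by at most $(b+d)a_*^2$ in Step 2. For $E$, it is at least $dR^2-a_*^2$. By the choice of $a_*$, it stays at least $R^2/2$ during $n$ repetitions of Step 2, starting from $E$. By \eqref{EqGrow} and the choice of $n$, the step cannot be carried out $n$ times. We thus reach a set $E'$ with $\mathsf{G}(E')\leq C^n\mathsf{G}(E)$ for which some box $Q$ of side $a_*$ is full. This box satisfies $R^2/2\leq t_Q\leq AR^2$ and $|y_Q|_\infty\leq2R$.

Put $\varrho_j:=2^ja_*/8$, and let $j_1$ be the largest $j$ with $\varrho_j\leq R/4$. The times $\tau_j:=t_Q-\sum_{i=1}^j\varrho_i^2$, $0\leq j\leq j_1$, are at least $R^2/3$. By Lemma \ref{LemReach}, the walk is within $\varrho_{j_1}$ of $y_Q$ at time $\tau_{j_1}$ with probability at least $c$. If it is within $\varrho_j$ at time $\tau_j$, where $j\geq1$, then by the same lemma at scale $\varrho_j\geq d$ it is within $\varrho_{j-1}$ at time $\tau_{j-1}$ with probability at least $c$. Step 1 now gives $\mathsf{G}(E')\geq c^{j_1+1}a_*^2$. Since $2^{j_1}\leq C\sqrt n$ and $a_*^2\geq cR^2/n$, we obtain $\mathsf{G}(E)\geq c^nR^2$ with a smaller $c$. The lemma follows from \eqref{EqN}, because $\#E/R^{d+2}$ is bounded.
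\end{proof}

\begin{proof}[Proof of Proposition \ref{PropOcc}]
We may take $x=0$. Set
\begin{equation*}
\Lambda':=2d+2\Lambda\#\Xi,\qquad\tau:=h^2/\Lambda',\qquad\nu:=k/\tau,\qquad R:=r/h\geq1,
\end{equation*}
so that $B\nu=\Lambda'R^2$. In units of $h$, the matrices $\Pi_j:=I+\tau L^{(j)}$ are transition matrices of an $R$-walk with $\kappa=\min\{\lambda/\Lambda',1/2\}$ and $\beta=r_1$. Let $N_1,N_2,\dots$ be independent geometric variables on $\{0,1,\dots\}$ with mean $\nu$, and let $\Sigma_j:=N_1+\dots+N_j$. Summing geometric series gives
\begin{equation*}
\E\,\Pi_j^{N_j}=(I-kL^{(j)})^{-1},\qquad\E\sum_{t<N_j}\Pi_j^t=\nu(I-kL^{(j)})^{-1}.
\end{equation*}
Given the $N_j$, let $Y$ be the $R$-walk that uses $\Pi_j$ at the times $\Sigma_{j-1}\leq t<\Sigma_j$. Then
\begin{equation}\label{EqSubord}
\nu\,\E\,\varphi_j(X_j)=\E\sum_{\Sigma_{j-1}\leq t<\Sigma_j}\varphi_j(hY_t).
\end{equation}

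(i) By linearity, we may assume that all $\varphi_j$ are supported in $\{|y-ri|_\infty\leq r\}$ for one $i\in\Z^d$. Let $Z:=1+\Sigma_{4B}/R^2$. All moments of $Z$ are bounded, since $\E\exp(\Sigma_{4B}/(4B\nu))\leq(1-1/(2B))^{-4B}\leq16$. Conditionally on the $N_j$, Burkholder's inequality shows that $hY$ reaches the support before time $\Sigma_{4B}$ with probability at most $CZ^{d+1}(1+|i|)^{-d-1}$. By the strong Markov property, Lemma \ref{LemABP} and \eqref{EqSubord},
\begin{equation*}
\nu\sum_{j=1}^{4B}\E\,\varphi_j(X_j)\leq\frac{CR^{\frac d{d+1}}}{(1+|i|)^{d+1}}\,\E\bigg[Z^{d+2}\Big(\sum_{j=1}^{4B}N_j\sum_y\varphi_j(y)^{d+1}\Big)^{\frac1{d+1}}\bigg].
\end{equation*}
We apply H\"older's inequality and divide by $B\nu=\Lambda'R^2$. Since $\nu R^{-d-2}=\Lambda'kh^dr^{-d-2}$, this gives (i).

(ii) Let $\Omega$ be the event that $\Sigma_B\geq B\nu/2$ and $\Sigma_{3B}\leq120B\nu$. We have $B\nu\geq1$ and $\operatorname{Var}N_j=\nu(\nu+1)$. Hence $\E\,\Sigma_B^2\leq3(B\nu)^2$, and the Paley-Zygmund inequality gives $\Prb(\Sigma_B\geq B\nu/2)\geq1/12$. For $B<j\leq3B$, the variable $N_j$ is independent of $\Sigma_B$, and $\E[N_j\Sigma_{3B}]=\nu(3B\nu+\nu+1)\leq5B\nu^2$. Therefore
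\begin{equation*}
\E[N_j\mathbf{1}_\Omega]\geq\frac\nu{12}-\frac{5\nu}{120}=\frac\nu{24}\,.
\end{equation*}
Let $\tilde E$ be the set of $(t,y)$ such that $\Sigma_{j-1}\leq t<\Sigma_j$ and $(j,hy)\in E$ for some $j$. Then $\E[\#\tilde E\,\mathbf{1}_\Omega]\geq\nu\#E/24$. On $\Omega$, the times in $\tilde E$ lie between $dR^2$ and $120\Lambda'R^2$. By \eqref{EqSubord}, Lemma \ref{LemInk} and Jensen's inequality,
\begin{equation*}
\nu\sum_j\Prb\big((j,X_j)\in E\big)\geq cR^2\,\E\bigg[\Big(\frac{\#\tilde E\,\mathbf{1}_\Omega}{R^{d+2}}\Big)^p\bigg]\geq cR^2\Big(\frac{\nu\#E}{24R^{d+2}}\Big)^p.
\end{equation*}
Division by $B\nu$ completes the proof.
\end{proof}

\end{document}
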